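# A Nearly-Isotonic Estimator That Dominates Isotonic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the price of relaxing a monotonicity constraint in the normal means model, and show that there need not be one. We construct a nearly-isotonic estimator whose risk is strictly smaller than that of isotonic regression for every signal and every sample size $n\ge2$. For monotone signals it is smaller by a constant factor, apart from a term that counts isolated coordinates. For arbitrary signals it comes within a factor close to one of the best member of the nearly-isotonic path, up to a polylogarithmic remainder. The gain comes from a local correction, made wherever two pieces of the isotonic fit are on the verge of joining or separating. We also prove that the minimax risk over signals with bounded upward and downward variation has an exact asymptotic constant, and that a version of our estimator attains it for all such classes at once. Over monotone classes, isotonic regression does not.

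Key words: *isotonic regression*, *nearly-isotonic regression*, *inadmissibility*, *exact minimax risk*

## 1 Introduction

Suppose that we observe $y\sim N(\mu,\sigma^2I)$ in $\mathbb R^n$, $n\ge2$, and believe $\mu$ to be monotone, by which we mean nondecreasing. The standard estimate is the isotonic regression $\hat\beta^{\rm iso}$, the projection of $y$ onto the monotone cone. In case the belief is wrong, Tibshirani et al. (2011) proposed the nearly-isotonic fit

$$\hat\beta_\lambda=\operatorname*{argmin}_{\beta\in\mathbb R^n}\ \frac12\|y-\beta\|^2+\lambda\sum_{i=1}^{n-1}(\beta_i-\beta_{i+1})_+,\tag{1}$$

which moves from $\hat\beta_0=y$ to $\hat\beta_\infty=\hat\beta^{\rm iso}$. What does this protection cost when the belief is right? For a linear constraint, some cost is unavoidable: an estimator with bounded risk must do worse than the constrained fit somewhere on the subspace (see Bickel 1984).

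The risk of isotonic regression is well understood up to constants (Meyer & Woodroofe 2000, Zhang 2002, Chatterjee et al. 2015), and Minami (2020) gives risk bounds for (1). Isotonic regression can be beaten for smooth signals (Mammen 1991) and for signals with few pieces (Gao et al. 2020), but not everywhere by more than a universal factor (Chatterjee 2014). Global Stein shrinkage dominates it (Sengupta & Sen 1991, Amirdjanova & Woodroofe 2004), though for a linear trend the gain tends to zero while the risk grows like $n^{1/3}$. Exact minimax constants are known for ellipsoids (Pinsker 1980) and for Besov bodies (Donoho & Johnstone 1998). The latter determine the minimax risk for bounded variation only up to a constant factor.

In this paper we show that relaxing monotonicity is compatible with a uniform, first-order improvement on isotonic regression. Theorem 1 gives an explicit correction that removes a fixed fraction of the isotonic risk. Theorem 2 spends part of this gain on protection against nonmonotone signals. Theorem 3 adds exact asymptotic minimaxity over monotone, nearly monotone and bounded variation classes. To our knowledge, it was not previously known whether isotonic regression is asymptotically minimax.

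We take $\sigma$ to be known, and rescale so that $\sigma=1$. We write $\varepsilon=y-\mu$, $R(\hat\beta)=\mathrm E\|\hat\beta-\mu\|^2$ and $R_\lambda=R(\hat\beta_\lambda)$, so that $R_\infty$ is the isotonic risk. The letters $c,C$ denote positive universal constants that may change from line to line.

## 2 The cost of tuning

A *piece* of a vector is a maximal run of equal coordinates. Let $K_\lambda$ be the number of pieces of $\hat\beta_\lambda$. We use three facts from Tibshirani et al. (2011).

- The path is continuous and piecewise linear in $\lambda$, with fewer than $n$ knots, and its pieces never split.
- Between knots, the level of the $i$th piece $A_i$ has derivative $(s_{i-1}-s_i)/|A_i|$. Here $s_i\in\{0,1\}$ indicates a downward jump after $A_i$, and $s_0=s_{K_\lambda}=0$.
- For any $\mu$ and $\sigma$, we have $\mathrm E\langle y-\mu,\hat\beta_\lambda\rangle=\sigma^2\mathrm E(K_\lambda)$. The case $\lambda=\infty$ is due to Meyer & Woodroofe (2000).

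One might hope to avoid any cost by choosing $\lambda$ well. The next lemma, proved in Section A.1, rules this out. Let $S_k(\beta)=\beta_1+\dots+\beta_k$.

**Lemma 1.** *For all $k$ and $\lambda$, $S_k(\hat\beta^{\rm iso})\le S_k(\hat\beta_\lambda)\le S_k(y)$. If $\mu$ is monotone, then*

$$\|\hat\beta_\lambda-\mu\|^2\ge\|\hat\beta^{\rm iso}-\mu\|^2+\|\hat\beta_\lambda-\hat\beta^{\rm iso}\|^2 .$$

Thus any tuning rule that stops short of the isotonic fit with positive probability is strictly worse at every monotone signal. We must leave the path.

## 3 Correcting the isotonic fit

Write $(a,b]=\{a+1,\dots,b\}$, and let $\bar y_A$ be the average of $y$ over $A$. A *split* $\tau=(a,k,b)$, with $0\le a<k<b\le n$, has parts $A=(a,k]$ and $B=(k,b]$ and length $L=b-a$. Define the unit vector $v_\tau$ and the standardized jump $X_\tau$ by

$$X_\tau=\langle y,v_\tau\rangle=\sqrt{|A||B|/L}\,(\bar y_B-\bar y_A).$$

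Then $X_\tau\sim N(\theta_\tau,1)$, where $\theta_\tau=\langle\mu,v_\tau\rangle$. Let $y^x=y+(x-X_\tau)v_\tau$ be the data with this jump reset to $x$.

Fix $\gamma=1/25$. We call $\tau$ *ready* if:

1. $|A|,|B|\ge L/5$;
2. $A$ and $B$ are *firm*: whenever one of them is cut in two, the left average of $y$ exceeds the right average by more than $3\gamma/\sqrt L$;
3. $A$ and $B$ are pieces of $\hat\beta^{\rm iso}(y^\gamma)$.

Readiness depends only on $y-X_\tau v_\tau$, so it is independent of $X_\tau$. A ready split is *active* if $|X_\tau|\le\gamma$. Let $N$ be the number of active splits.

Suppose that $\tau$ is ready, and decrease $x$ from $\gamma$. The fitted levels on $A$ and $B$ move toward each other and away from their neighbors. They meet at $x=0$ and stay pooled afterward. So for an active split, $A$ and $B$ are pieces of $\hat\beta^{\rm iso}$ if $X_\tau>0$, their union is a piece if $X_\tau\le0$, and

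$$\langle\hat\beta^{\rm iso},v_\tau\rangle=(X_\tau)_+.\tag{2}$$

Shao & Strawderman (1996) improved on the positive part of a normal variable, as an estimate of a nonnegative mean, by perturbing it around its kink. We need a strict form of their idea that holds for means of either sign. An explicit construction is in Section A.2.

**Lemma 2.** *There are a constant $c_0>0$ and a function $G$, with $|G|\le1$ and $G=0$ outside $[-\gamma,\gamma]$, such that for every $\theta\in\mathbb R$ and $X\sim N(\theta,1)$,*

$$\mathrm E\big[(X_+-\theta)G(X)\big]\le-c_0\,\mathrm P(|X|\le\gamma).$$

We apply this perturbation at all active splits at once, setting

$$g(y)=\sum_{\tau\ \rm active}G(X_\tau)\,v_\tau .$$

These splits hardly overlap. Suppose that $(a,k',b)$ and $(a,k,b)$ were both active, with $k'<k$. Let $m_1,m_2,m_3$ be the averages of $y$ over $(a,k']$, $(k',k]$, $(k,b]$. Firmness gives $m_1-m_2>3\gamma/\sqrt L$ and $m_2>m_3$. Hence

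$$-X_{(a,k',b)}>\tfrac25\sqrt L\cdot3\gamma/\sqrt L>\gamma,$$

a contradiction. Each coordinate therefore lies in at most three active splits: one that divides its piece, and two that pair this piece with a neighbor. Together with (2), Lemma 2 and independence, this gives

$$\mathrm E\langle\hat\beta^{\rm iso}-\mu,g\rangle\le-c_0\mathrm E(N),\qquad\|g\|^2\le3N.\tag{3}$$

The main point is that active splits are numerous enough to account for the whole risk. Call a coordinate of $\mu$ *isolated* if it differs from each of its neighbors by more than $1/\sqrt2$. Let $J(\mu)$ be the number of isolated coordinates, and let $\theta_*=\min_\tau\theta_\tau$.

**Lemma 3.**

*(i) If $\mu$ is monotone, then $R_\infty\le C\,\mathrm E(N)+18J(\mu)$.*

*(ii) For all $\mu$ and all $\lambda\in[0,\infty]$, $\mathrm E(N)\le CR_\lambda$.*

*(iii) If $-2<\theta_*\le1/2$, then $\mathrm E(N)\ge n^{-C}$. If $\theta_*>1/2$, then $\mathrm E(N)\ge c\exp(-\theta_*^2/2+\gamma\theta_*/2)$.*

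The proof is in Section A.3. By (iii), the set $\{N\ge1\}$ has positive Lebesgue measure, so $\mathrm E(N)>0$ for every $\mu$. By (3), adding $(c_0/3)g$ to the isotonic fit lowers the risk by at least $(c_0^2/3)\mathrm E(N)$. Part (i) now yields our first result.

**Theorem 1.** *Let $\hat\beta^*=\hat\beta^{\rm iso}+(c_0/3)g$. Then $R(\hat\beta^*)<R_\infty$ for every $\mu\in\mathbb R^n$, and for every monotone $\mu$,*

$$R(\hat\beta^*)\le R_\infty-c\,\big(R_\infty-18J(\mu)\big).$$

In particular, $R(\hat\beta^*)\le(1-c)R_\infty$ for every monotone signal without isolated coordinates, whatever its shape or length. Some term like $J(\mu)$ is necessary, because over the whole monotone cone isotonic regression attains the minimax risk $n$.

## 4 Relaxing monotonicity

We now let the nearly-isotonic path propose a direction, and move the corrected fit in that direction only as far as a confidence statement requires. The noise splitting below is a standard device in aggregation (Nemirovski 2000). The last step follows Efron & Morris (1971) and Alquier (2008).

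Choose an accuracy $\delta\in[1/n,1]$, and set

$$\eta=c_1\delta,\qquad\alpha=c_1\delta/\sqrt{\log n},\qquad t_1=C_2\log n,\qquad t_2=C_3\alpha^{-1}\log n,$$

with universal constants chosen in Section A.4. The algorithm also accepts an optional list of at most $n$ further estimators $f_j$.

**Algorithm 1 (Corrected Nearly-Isotonic Fit).**

1. *Draw a split $\omega$ uniformly at random, and set*
$$\beta^\circ=\hat\beta^{\rm iso}(y)+\eta\,g(y)-1(X_\omega<-t_1)\,v_\omega .$$
*If $y$ is monotone, return $\tilde\beta=\beta^\circ$.*
2. *Draw $z\sim N(0,I)$, and form the independent vectors $y'=y+\alpha z$ and $y''=y-z/\alpha$.*
3. *Let $\mathcal F$ consist of the path $\{\hat\beta_\lambda(y'):0\le\lambda\le\infty\}$ and the points $f_j(y')$. Let $\check\beta$ be a point of $\mathcal F$ closest to $y''$, and set $u=\check\beta-\hat\beta^{\rm iso}(y')$.*
4. *Return the projection $\tilde\beta$ of $\beta^\circ$ onto the slab $\{\beta:|\langle\beta-y'',u\rangle|\le t_2\|u\|\}$.*

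**Theorem 2.** *For every $n\ge2$, the output of Algorithm 1 has the following properties.*

*(i) For every $\mu\in\mathbb R^n$, $R(\tilde\beta)<R_\infty$.*

*(ii) For every monotone $\mu$, $R(\tilde\beta)\le R_\infty-c\,\delta\,\big(R_\infty-18J(\mu)\big)$.*

*(iii) For every $\mu\in\mathbb R^n$,*
$$\sqrt{R(\tilde\beta)}\le(1+\delta)\inf_{0\le\lambda\le\infty}\sqrt{R_\lambda}+C\delta^{-1}\log^{3/2}n .$$

Taking $\lambda=0$ in (iii) shows that the risk is bounded on $\mathbb R^n$. Together with (i), this is exactly what a linear constraint does not allow.

Without the optional list, the algorithm takes $O(n^2)$ operations. Indeed, the pieces of $\hat\beta^{\rm iso}$ leave one candidate active split for each $k$, and each is checked in $O(n)$ operations. Averaging the output over $\omega$ and $z$ gives a nonrandomized estimator with the same guarantees.

## 5 Exact minimax risk

For $U,D\ge0$, not both zero, consider the class

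$$\Theta_n(U,D)=\Big\{\mu:\ \sum_i(\mu_{i+1}-\mu_i)_+\le U,\ \ \sum_i(\mu_i-\mu_{i+1})_+\le D\Big\}.$$

The case $D=0$ gives the monotone signals with range at most $U$. In general, $D$ bounds the penalty in (1). Let $M_n(U,D)=\inf_{\hat\beta}\sup_{\mu\in\Theta_n(U,D)}R(\hat\beta)$.

**Theorem 3.**

*(i) The limit $\kappa(U,D)=\lim_n n^{-1/3}M_n(U,D)$ exists, and is positive and finite.*

*(ii) With $\delta=n^{-1/10}$ and a suitable list $f_j$ that does not depend on $(U,D)$, the output of Algorithm 1 satisfies, for every $(U,D)$,*
$$\lim_n\ n^{-1/3}\sup_{\mu\in\Theta_n(U,D)}R(\tilde\beta)=\kappa(U,D).$$

*(iii) For every $U>0$ and every data-dependent choice $\hat\lambda\in[0,\infty]$,*
$$\liminf_n\ n^{-1/3}\sup_{\mu\in\Theta_n(U,0)}R(\hat\beta_{\hat\lambda})\ge(1+c)\,\kappa(U,0).$$

The proof is in Section A.5. Adaptation by aggregation is a familiar idea (Nemirovski 2000). The point of (ii) is that the same estimator also dominates isotonic regression at every $\mu$ and every $n$.

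## 6 Discussion

We have shown that an estimator can tolerate arbitrary violations of monotonicity and still improve on isotonic regression, at first order, when there are none. Since the list $f_j$ is arbitrary, smoothed monotone fits or nearly-convex fits can be included without losing dominance.

The results have limits. The constant that our proof gives in Theorem 1 is far too small to matter in practice, and we do not know the best one. We have no formula for $\kappa$, and the list used in Theorem 3(ii) is not explicit. The noise is Gaussian with known variance. Finally, the correction relies on the exact identity (2), and we have not extended it to convex regression or to isotonic regression on a grid.

## A Appendix

We use some standard facts about isotonic regression (Barlow et al. 1972). Its partial sums form the greatest convex minorant of those of $y$, and

$$\hat\beta^{\rm iso}_i=\max_{j<i}\min_{k\ge i}\bar y_{(j,k]}.$$

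Also, if separate isotonic fits on consecutive intervals join into a monotone vector, then that vector is the full fit.

### A.1 Proof of Lemma 1

The derivatives in Section 2 telescope, so $dS_k(\hat\beta_\lambda)/d\lambda=-s_i$ when $k$ is the end of the $i$th piece. Within a piece this derivative is affine in $k$. Hence it is never positive, which proves the first claim.

It follows that the partial sums of $\hat\beta_\lambda$ and of $y$ have the same greatest convex minorant. Thus $\hat\beta^{\rm iso}$ is the projection of $\hat\beta_\lambda$ onto the monotone cone, and the second claim is the usual projection inequality. □

### A.2 Proof of Lemma 2

Let $w(x)=\exp(x_+^2/2)$ and $h=\gamma/2$, and let $x_j=(j-2)h$ for $j=0,\dots,4$. Define the positive numbers

$$d_0=w(h)-1,\qquad d_1=w(2h)-2w(h)+1,\qquad d_2=d_1/(1+w(2h)),$$

and the polynomial

$$\sum_{j=0}^4p_jt^j=(t-1)^2(t-d_1/d_0)^2+d_2(1+t^4).$$

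The linear map $t^j\mapsto w(x_j)$ sends $(t-1)^2$, $t(t-1)^2$ and $t^2(t-1)^2$ to $0$, $d_0$ and $d_1$. Therefore $\sum_jp_jw(x_j)=d_1-2d_1+d_1=0$, and the bounded function

$$H(x)=-\frac1{w(x)}\sum_jp_jw(x_j)\,1(x\ge x_j)$$

vanishes outside $[-\gamma,\gamma]$. As a distribution, $H'+x_+H$ consists of point masses $-p_j$ at the points $x_j$.

Let $\phi$ be the standard normal density, and take $G=H/\phi$. Integration by parts gives

$$\begin{aligned}\mathrm E[(X_+-\theta)G(X)]&=e^{-\theta^2/2}\int(x_+-\theta)H(x)e^{\theta x}dx\\&=-e^{-\theta^2/2}\sum_jp_je^{\theta x_j}\le-2d_2\,e^{-\theta^2/2}\cosh(\gamma\theta).\end{aligned}$$

On the other hand, $\mathrm P(|X|\le\gamma)\le e^{-\theta^2/2}\cosh(\gamma\theta)$. Dividing $G$ by its supremum norm completes the proof. □

### A.3 Proof of Lemma 3

**Part (i).** Let $\ell_i$ be the largest $\ell\le n-i+1$ such that $\mu_{i+\ell-1}-\mu_i\le\ell^{-1/2}$, and let $q=i+\ell_i-1$. The max-min formula gives

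$$\hat\beta^{\rm iso}_i-\mu_i\le\ell_i^{-1/2}+\max_{j<i}\bar\varepsilon_{(j,q]}.$$

These averages form a reverse martingale. As in Zhang (2002), Doob's inequality then gives

$$\mathrm E(\hat\beta^{\rm iso}_i-\mu_i)_+^2\le9/\ell_i.\tag{4}$$

We claim that

$$\mathrm E(N)\ge c\sum_{i:\,\ell_i\ge2}1/\ell_i.\tag{5}$$

If $\ell_i=1$, then either $i$ is isolated or $\ell_{i-1}=2$. So (5) bounds the sum of the terms in (4) by $C\,\mathrm E(N)+9J(\mu)$. The reflection $y_i\mapsto-y_{n+1-i}$ preserves $N$ and gives the same bound for the negative parts. Hence (5) implies (i).

To prove (5), fix $i$ with $\ell=\ell_i\ge2$. Put $p=i-1$, $d=\ell^{-1/2}$ and $\nu=\mu_i+0.4d$. By monotonicity and the maximality of $\ell$,

$$\mu_j\le\nu-0.4d\ \ (j\le p),\qquad|\mu_j-\nu|\le0.6d\ \ (p<j\le q),\qquad\mu_j\ge\nu+0.4d\ \ (j>q).$$

Consider the splits with

$$p\le a\le p+\ell/8,\qquad q-\ell/8\le b\le q,\qquad|k-(p+q)/2|\le\ell/6.$$

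There are at least $c\ell^3$ of them, and each has $|A|,|B|\ge\ell/5$ and $3\ell/4\le L\le\ell$. For one such split, define the events

- $E_1$: $A$ is firm;
- $E_2$: $B$ is firm;
- $E_3$: $\bar y_{(j,a]}<\nu-0.2d$ for all $j<a$;
- $E_4$: $\bar y_{(b,j]}>\nu+0.2d$ for all $j>b$;
- $E_5$: $|\bar y_{(a,b]}-\nu|\le0.1d$ and $|X_\tau|\le\gamma$.

These are independent, because they depend on mutually orthogonal components of $y$. The averages of $y^\gamma$ over $A$ and $B$ lie within $2\gamma/\sqrt L\le0.1d$ of $\bar y_{(a,b]}$. So when all five events occur, the separate isotonic fits to $y^\gamma$ on $(0,a]$, $A$, $B$ and $(b,n]$ join with strict upward jumps, and $\tau$ is active.

Clearly $\mathrm P(E_5)\ge c$. For the other events, we use the fact that a Brownian bridge from $x>0$ to $x'>0$ over time $t$ stays positive with probability $1-e^{-2xx'/t}$.

For $E_3$, the partial sums of $y_j-\nu+0.2d$, taken leftward from $a$, are bounded above by a Brownian motion with drift $d$ until time $\ell$ and drift $-0.2d$ afterward. With probability at least $c$, this process is below $-1$ at time $1$ and below $-\sqrt\ell$ at time $\ell$. Given such values, it stays negative in between with probability at least $1-e^{-2d}$, and forever afterward with probability at least $1-e^{-0.4}$. Thus $\mathrm P(E_3)\ge cd$, and likewise $\mathrm P(E_4)\ge cd$.

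For $E_1$, let $r=|A|$. There is nothing to prove if $r=1$. Otherwise, embed the centered partial sums of $\varepsilon$ over $A$ in a Brownian bridge $W$ on $[0,r]$. Since $\mu$ varies by at most $d$ on $A$, and $3\gamma/\sqrt L\le d$, it suffices that

$$\zeta_t=W_t-2d\min(t,r-t)>0\quad\text{for }1\le t\le r-1.$$

Each of the events $\zeta_1\ge1$, $\zeta_{r/2}\ge\sqrt r$, $\zeta_{r-1}\ge1$ has probability at least $c$. So does their intersection, by Slepian's inequality. The two intervening bridges then stay positive with probability at least $(1-e^{-2/\sqrt r})^2$. Thus $\mathrm P(E_1)\ge c/\ell$, and likewise $\mathrm P(E_2)\ge c/\ell$.

Each of our splits is therefore active with probability at least $c\ell^{-3}$, and the number $N_i$ of active ones has $\mathrm E(N_i)\ge c$. A given split of length $L$ is counted for at most $L/6+1\le L$ indices $i$, each with $\ell_i\ge L$. Hence $N\ge\sum_{i:\,\ell_i\ge2}N_i/\ell_i$, which proves (5).

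**Part (ii).** If $\tau$ is active, then the partial sums of $y$ and $\hat\beta^{\rm iso}$ agree at $a$ and $b$. By Lemma 1 and (2), $\langle\hat\beta_\lambda,v_\tau\rangle$ lies between $X_\tau$ and $(X_\tau)_+$. It follows that

$$\mathrm E\big[\langle\hat\beta_\lambda-\mu,v_\tau\rangle^2\,1(\tau\text{ active})\big]\ge c\,\mathrm P(\tau\text{ active}).$$

Indeed, if $|\theta_\tau|\ge2\gamma$, the square is at least $\gamma^2$. Otherwise we use independence and $\mathrm E[(X_\tau-\theta_\tau)^21(0<X_\tau\le\gamma)]\ge c$. Now sum over $\tau$, noting that bounded overlap gives $\sum_{\tau\ \rm active}\langle\beta,v_\tau\rangle^2\le3\|\beta\|^2$ for any $\beta$.

**Part (iii).** Suppose first that $-2<\theta_*\le1/2$. Let $\mu^*$ be the isotonic regression of $\mu$, let $\rho=\mu-\mu^*$, and write $S_k=S_k(\rho)$. Then $S_k\ge0$, with equality at the ends of the pieces of $\mu^*$. We claim that

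$$|S_k-S_j|\le3\sqrt{k-j}\qquad(j<k).\tag{6}$$

On a piece $(a,b]$ of $\mu^*$, the inequality $\theta_{(a,k,b)}>-2$ gives $S_k\le2\min(k-a,b-k)^{1/2}$. This proves (6) when $[j,k]$ contains an end of a piece.

Suppose instead that $a<j<k<b$. If $j-a\le k-j$, then $S_j-S_k\le S_j\le2\sqrt{k-j}$. Otherwise, $\theta_{(a,j,k)}>-2$ and $\bar\rho_{(a,j]}\ge0$ give $S_j-S_k\le2\sqrt{2(k-j)}$. The bound on $S_k-S_j$ is symmetric, and (6) follows.

Some increment of $\mu^*$ is at most $1/\sqrt2$, so $\mu^*$ has an index with $\ell_i\ge2$. Take one corresponding split from part (i). When the mean is $\mu^*$, each of $E_1,\dots,E_5$ has probability at least $c/n$. By (6), $E_5$ still has probability at least $c$ when the mean is $\mu$.

The event $E_3$ is decreasing in the leftward partial sums from $a$. By (6), its probability under $\mu$ is at least its probability under $\mu^*+w$, where $w$ has leftward partial sums $3\sqrt t$, and so $\|w\|^2\le C\log n$. By Cauchy–Schwarz,

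$$\mathrm P_{\mu^*+w}(E_3)\ge\mathrm P_{\mu^*}(E_3)^2e^{-\|w\|^2}\ge n^{-C}.$$

The event $E_4$ is symmetric. The same argument handles $E_1$ and $E_2$, since on a part of length $r$ the centered partial sums of $\rho$ are at least $-6\min(t,r-t)^{1/2}$. Thus $\mathrm E(N)\ge n^{-C}$.

Now suppose that $\theta_*>1/2$. Then all increments of $\mu$ exceed $1/\sqrt2$, and $\theta_*$ is attained by a split with $A=\{i\}$ and $B=\{i+1\}$. Put $\nu=(\mu_i+\mu_{i+1})/2$. This split is ready if $|\bar y_{(a,b]}-\nu|\le0.1$, all $\bar y_{(j,a]}<\nu-0.35$, and all $\bar y_{(b,j]}>\nu+0.35$. These events are independent. Each has probability at least $c$, the last two because a Gaussian walk with drift $-0.35$ stays negative with positive probability. Finally, $\mathrm P(|X_\tau|\le\gamma)\ge(\gamma/2)\,\phi(\theta_*-\gamma/2)$. □

### A.4 Proof of Theorem 2

Let $\xi=y''-\mu$. It is $N(0,s^2I)$ with $s^2=1+\alpha^{-2}$, and is independent of $y'$. Let $T$ be the supremum of $|\langle\xi,w\rangle|/\|w\|$ over nonzero $w\in\mathcal F-\mathcal F$, with $T=0$ if there is none.

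The set $\mathcal F$ is a union of at most $2n$ line segments. Hence $\mathcal F-\mathcal F$ is covered by $4n^2$ subspaces of dimension at most four, and

$$\mathrm P\big(T>s(2+r)\big)\le4n^2e^{-r^2/2}\qquad(r\ge0).\tag{7}$$

If $u\ne0$, put $e=u/\|u\|$. Step 4 moves $\langle\beta^\circ-\mu,e\rangle$ to the nearest point of the interval $\langle\xi,e\rangle\pm t_2$, and changes nothing orthogonal to $e$. So whenever $y$ is not monotone,

$$\|\tilde\beta-\mu\|^2\le\|\beta^\circ-\mu\|^2+(T-t_2)_+^2,\qquad\|\tilde\beta-\mu\|\le\|\beta^\circ+u-\mu\|+T+t_2.\tag{8}$$

Both bounds are trivial if $u=0$.

**Parts (i) and (ii).** Take $c_1\le c_0/6$, and write $\bar\Phi$ for the standard normal tail. We have $\langle\hat\beta^{\rm iso},v_\omega\rangle\ge0$, and

$$\|\beta^\circ-\hat\beta^{\rm iso}\|^2\le6\eta^2N+2\cdot1(X_\omega<-t_1).$$

Therefore (3) and (8) give

$$R(\tilde\beta)\le R_\infty-c_0\eta\,\mathrm E(N)+Q_1+Q_2,$$

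where

$$Q_1=2\,\mathrm E\big[(\theta_\omega+1)\bar\Phi(t_1+\theta_\omega)\big],\qquad Q_2=\mathrm E\big[(T-t_2)_+^2\,1(y\text{ not monotone})\big].$$

By Lemma 3(i) and $\mathrm E(N)>0$, it is enough to show that

$$Q_1+Q_2\le c_0\eta\,\mathrm E(N)/2.\tag{9}$$

Note that $s$ and $1/\eta$ are at most $n^C$. We choose large constants $C_1,C_2,C_3$ in this order, and consider three cases.

*Case 1: $\theta_*>C_1\log n$.* We have $T\le\|\varepsilon\|+\|z\|/\alpha$. If $y$ is not monotone, then $X_\tau<0$ for some split of length two. A union bound over these splits gives

$$Q_1+Q_2\le n^C\theta_*e^{-\theta_*^2/2}.$$

By Lemma 3(iii), this implies (9) when $C_1$ is large.

*Case 2: $-2<\theta_*\le C_1\log n$.* Lemma 3(iii) gives $\mathrm E(N)\ge\exp(-CC_1^2\log^2n)$. For $t,x\ge0$ we have $\bar\Phi(t+x)\le e^{-tx}\bar\Phi(t)$. So for $t_1\ge2$ and all $\theta$,

$$(\theta+1)\bar\Phi(t_1+\theta)\le\bar\Phi(t_1-1).\tag{10}$$

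Also, (7) gives

$$Q_2\le8n^2s^2\exp\big(-(t_2/s-2)^2/2\big).\tag{11}$$

Hence (9) holds when $C_2$ and $C_3$ are large.

*Case 3: $\theta_*\le-2$.* There are at most $n^3$ splits. One of them has $(\theta_\tau+1)\bar\Phi(t_1+\theta_\tau)\le-\bar\Phi(t_1-2)$. By (10), each of the others contributes at most

$$e^{-(t_1-2)}\bar\Phi(t_1-2)\le\bar\Phi(t_1-2)/(2n^3)$$

when $C_2$ is large. Thus $Q_1\le-n^{-3}\bar\Phi(t_1)$. By (11), $Q_1+Q_2\le0$ when $C_3$ is large relative to $C_2$.

**Part (iii).** For any $f\in\mathcal F$, the definition of $\check\beta$ gives

$$\|\check\beta-\mu\|^2-\|f-\mu\|^2\le2T\|\check\beta-f\|,$$

so $\|\check\beta-\mu\|\le\|f-\mu\|+2T$. Put $\Delta_\lambda=\|\hat\beta_\lambda(y')-\hat\beta_\lambda(y)\|$. By (8), when $y$ is not monotone,

$$\|\tilde\beta-\mu\|\le\|f-\mu\|+\Delta_\infty+\eta\|g\|+1+3T+t_2.\tag{12}$$

Taking $f=\hat\beta_\lambda(y')$, we obtain

$$\|\tilde\beta-\mu\|\le\|\hat\beta_\lambda(y)-\mu\|+\Delta_\lambda+\Delta_\infty+\eta\|g\|+1+3T+t_2.\tag{13}$$

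This also holds when $y$ is monotone, since then $\hat\beta_\lambda(y)=y$ and $\tilde\beta=y+\eta g$.

Let $K'_\lambda$ and $R'_\lambda$ be the number of pieces and the risk of $\hat\beta_\lambda(y')$. Proximal maps are firmly nonexpansive. Applying the degrees of freedom identity conditionally on $y$,

$$\mathrm E(\Delta_\lambda^2)\le\mathrm E\langle\alpha z,\hat\beta_\lambda(y')-\hat\beta_\lambda(y)\rangle=\alpha^2\mathrm E(K'_\lambda).$$

The same bound holds for $\Delta_\infty$, because $K'_\infty\le K'_\lambda$.

It remains to bound $\mathrm E(K'_\lambda)$. For a partition into $k$ intervals, let $P$ project onto the span of their indicators and $\mu$. Let $Z$ be the maximum of $\|P(y'-\mu)\|^2/k$ over all partitions. There are at most $n^k$ partitions into $k$ intervals, so chi-squared tail bounds give $\mathrm E(Z-C\log n)_+\le1/n$. Since $1\le K'_\lambda\le n$,

$$\mathrm E(K'_\lambda)\le\mathrm E\langle y'-\mu,\hat\beta_\lambda(y')-\mu\rangle\le\sqrt{R'_\lambda\,\mathrm E(ZK'_\lambda)}\le\sqrt{CR'_\lambda\,\mathrm E(K'_\lambda)\log n}.$$

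Hence $\mathrm E(K'_\lambda)\le CR'_\lambda\log n$.

Now $R'_\lambda\le2R_\lambda+2\mathrm E(\Delta_\lambda^2)$. So for small $c_1$, both $\Delta_\lambda$ and $\Delta_\infty$ have second moment at most $\delta^2R_\lambda/9$. The same is true of $\eta\|g\|$, by (3) and Lemma 3(ii). Finally, (7) gives $\mathrm E(T^2)\le Cs^2\log n$. Minkowski's inequality applied to (13) completes the proof. □

### A.5 Proof of Theorem 3

**Part (i).** By symmetry we may assume $U>0$. Positivity follows from the known lower bound for monotone signals (Chatterjee et al. 2015). In this part, $C$ may depend on $(U,D)$.

Let $F(x,x')$ be the minimax integrated squared risk in the white noise model on $[0,1]$, at unit noise level, over functions with upward variation at most $x$ and downward variation at most $x'$. By rescaling, the same problem on an interval of length $p$ has minimax risk $F(x\sqrt p,x'\sqrt p)$. Multiplying the two budgets, or the noise level, by $t\ge1$ multiplies the minimax risk by at most $t^2$. Comparing functions on $[0,n]$ with their averages over unit cells gives

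$$M_n(U,D)\le F(U\sqrt n,D\sqrt n)\le M_n(U,D)+(U+D)^2.$$

So we must show that $\psi(S)=S^{-2/3}F(SU,SD)$ has a finite limit as $S\to\infty$.

Fix $\alpha\in(0,1]$. We use two facts.

- Minimax risks add over a product of independent problems. This follows from the minimax theorem, using product priors.
- Suppose that a class is a union of $M$ subclasses, each with minimax risk at most $r$ at noise variance $1+\alpha^2$. Then its minimax risk at unit noise is at most
$$(1+\alpha)r+C\alpha^{-3}\log(eM).\tag{14}$$
This follows by splitting the noise and selecting as in the proof of Theorem 2(iii), now with $\mathrm E(T^2)\le C\alpha^{-2}\log(eM)$.

Fix a large integer $L$, and let $S\ge L/(U+D)$. Given a function with budgets $(SU,SD)$, bisect $[0,1]$ recursively, as in Birman & Solomjak (1967). An interval of length $p$ is divided whenever the total variation in its interior exceeds $L/\sqrt p$. Let $p_1,\dots,p_m$ be the final lengths.

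The minimal divided intervals are disjoint, and each has $p^{-1/2}$ smaller than its variation divided by $L$. Summing a geometric series over their ancestors, and then using Hölder's inequality, we get

$$\sum_jp_j^{-1/2}\le CS/L,\qquad m\le m_*:=(CS/L)^{2/3}.$$

Let $x_j,x'_j\le L$ be the upward and downward variations on the $j$th interval, multiplied by $\sqrt{p_j}$ and rounded up. If $L$ is large enough, then

$$\sum_j(x_j+2)p_j^{-1/2}\le(1+\alpha)SU,\qquad\sum_jx'_jp_j^{-1/2}\le(1+\alpha)SD.\tag{15}$$

At most $(CL^2)^{m_*}$ labeled partitions arise in this way. Write $F_j=F(x_j,x'_j)$ and $\Lambda=C\alpha^{-3}\log L$. By (14), one of these partitions satisfies

$$F(SU,SD)\le(1+\alpha)^2\sum_jF_j+\Lambda m_*.\tag{16}$$

We now assemble some of its intervals into a smaller problem. Let $s\le S$ and $\varrho=(s/S)^{2/3}$. Consider the four sums $\sum_j1\le m_*$, $\sum_jp_j\le1$, and the two in (15). There is a set $\mathcal J$ of intervals over which each sum is at most $\varrho$ times its bound, and

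$$\sum_{j\in\mathcal J}F_j\ge\varrho\sum_jF_j-4F(L,L).\tag{17}$$

To see this, maximize $\sum_jw_jF_j$ over $w\in[0,1]^m$ subject to the four constraints. The point $w\equiv\varrho$ is feasible. An optimal vertex has at most four fractional coordinates, which we round down.

For $j\in\mathcal J$, restrict the $j$th class to functions with mean zero. This lowers its minimax risk by at most one. Next, divide it into $CL^2$ subclasses by fixing each of the two end values to within $p_j^{-1/2}$. By (14), some subclass has minimax risk at least $(F_j-\Lambda)/(1+\alpha)$ at noise variance $1+\alpha^2$.

Place these subclasses end to end, adding a fixed constant to each so that every junction is an upward jump. The junctions need add no more than $2\sum_{j\in\mathcal J}p_j^{-1/2}$ to the upward variation. The resulting product class lives on an interval of length at most $\varrho$, with budgets $(1+\alpha)\varrho SU$ and $(1+\alpha)\varrho SD$. Since $\varrho^{3/2}S=s$,

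$$\sum_{j\in\mathcal J}F_j\le(1+\alpha)^4F(sU,sD)+\Lambda\varrho m_*.$$

Combining this with (16) and (17),

$$\psi(S)\le(1+\alpha)^6\psi(s)+C\Lambda L^{-2/3}+16F(L,L)s^{-2/3}.$$

In particular, $\psi(S)$ stays bounded as $S\to\infty$. Now let $S\to\infty$, then $s\to\infty$, then $L\to\infty$, and finally $\alpha\to0$. This gives $\limsup\psi\le\liminf\psi$.

**Part (ii).** Let $r=\lfloor n^{1/5}\rfloor$. For each pair of budgets in $\{0,1/r,2/r,\dots,r\}^2$, put on the list an estimator that is within one of minimax at noise variance $1+\alpha^2$, with $\alpha$ as in Algorithm 1. For large $n$ there are at most $n$ of these; for smaller $n$ we leave the list empty. By scaling, some $f_j(y')$ has maximum risk at most $(1+o(1))M_n(U,D)$ over $\Theta_n(U,D)$.

We apply (12) with $f=f_j(y')$. The event that $y$ is monotone has exponentially small probability, uniformly over the class, and contributes $o(1)$. The terms $T$ and $t_2$ have second moments $o(n^{1/3})$. By Section A.4, the terms $\Delta_\infty$ and $\eta\|g\|$ have second moments at most $n^{-1/5}\inf_\lambda R_\lambda$. It is therefore enough to show that $\inf_\lambda R_\lambda=O(\sqrt{n\log n})$ over the class.

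Let $\pi(\beta)=\sum_i(\beta_i-\beta_{i+1})_+$ and $h=\hat\beta_\lambda(y)-\mu$. We have $\pi(h)\le\pi(\hat\beta_\lambda(y))+U$ and $\pi(\mu)\le D$. The optimality conditions for $\hat\beta_\lambda(y)$ and $\hat\beta_\lambda(\varepsilon)$ then give

$$\|h\|^2\le\langle\varepsilon,h\rangle-\lambda\pi(h)+\lambda(U+D)\le\|\hat\beta_\lambda(\varepsilon)\|\,\|h\|+\lambda(U+D).$$

Take $\lambda=C\sqrt{n\log n}$. With probability at least $1-n^{-2}$ we have $2\max_k|S_k(\varepsilon)|\le\lambda$, and then $\hat\beta_\lambda(\varepsilon)=\hat\beta^{\rm iso}(\varepsilon)$. By (4) and its reflection, $\mathrm E\|\hat\beta^{\rm iso}(\varepsilon)\|^2\le C\log n$. Since $\|\hat\beta_\lambda(\varepsilon)\|\le\|\varepsilon\|$ always, the required bound follows.

**Part (iii).** On $\Theta_n(U,0)$ we have $J(\mu)\le\sqrt2U+1$. Theorem 1 gives

$$M_n(U,0)\le(1-c)\sup_{\mu\in\Theta_n(U,0)}R_\infty+C(U+1),$$

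and Lemma 1 gives $R(\hat\beta_{\hat\lambda})\ge R_\infty$ at each such $\mu$. □
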